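# The exact failure rate of the high-temperature Sherrington–Kirkpatrick spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $0<\beta<1$ and consider heat-bath dynamics for the zero-field Gaussian Sherrington–Kirkpatrick model on $n$ spins. The unscaled relaxation time is known to be bounded with probability tending to one. We determine how close to one this probability can be made. The relaxation time exceeds any diverging, subexponential threshold with probability $\exp\{-n\Lambda(\beta)+o(n)\}$, where $\Lambda(\beta)=(\beta^{-2}-\beta^2)/4+\log\beta$. Conditionally on this event, the largest eigenvalue of the coupling matrix converges to $1+\beta^2$. Exponentially slow samples occur at rates arbitrarily close to $\Lambda(\beta)$, and no fixed Poincaré constant attains that rate.

## 1 The theorems and the plan of the proof

How unusual must the couplings be for a high-temperature spin glass to relax slowly? A recent preprint of OpenAI [O] proves a dimension-free Poincaré inequality for the zero-field Sherrington–Kirkpatrick (SK) model at every $\beta<1$, outside a disorder event of vanishing probability. We construct samples that limit how small this event can be, and prove that the limit is sharp.

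Fix $0<\beta<1$ and write $j=\beta^2$. A symmetric $n\times n$ matrix $J$ with zero diagonal and a field $h\in\mathbb R^n$ define
$$
\mu_h(x)\propto e^{x^TJx/2+h\cdot x}\quad(x\in\{-1,1\}^n),\qquad
\mathcal D_h(f)=\sum_{i}E_h\operatorname{Var}_{\mu_h}(f\mid x_{-i}),
$$
where $E_h$ is expectation under $\mu_h$. The zero-field relaxation time, with a rate-one clock at each site, is
$$
t_{\rm rel}(J)=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_{\mu_0}f}{\mathcal D_0(f)}.
$$
Under $\mathbb P$, the entries $J_{ik}$, $i<k$, are independent $N(0,j/n)$. Set
$$
\Lambda(\beta)=\frac{\beta^{-2}-\beta^2}{4}+\log\beta .
$$
This function is positive and strictly decreasing on $(0,1)$, and $\Lambda(\beta)\sim\frac23(1-\beta)^3$ as $\beta\uparrow1$.

**Theorem 1.1.** *Fix $0<\beta<1$.*

*(i) For every $\varepsilon>0$ there are $c>0$ and $C<\infty$ such that, for all large $n$,*
$$
e^{-n(\Lambda(\beta)+\varepsilon)}\le\mathbb P\{t_{\rm rel}\ge e^{cn}\}\le\mathbb P\{t_{\rm rel}>C\}\le e^{-n(\Lambda(\beta)-\varepsilon)} .
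$$
*In particular, if $C_n\to\infty$ and $\log C_n=o(n)$, then $n^{-1}\log\mathbb P\{t_{\rm rel}>C_n\}\to-\Lambda(\beta)$.*

*(ii) For every fixed $C<\infty$, $\ \liminf_n n^{-1}\log\mathbb P\{t_{\rm rel}>C\}>-\Lambda(\beta)$.*

The next theorem identifies the dominant cause of failure as an eigenvalue that has moved from the spectral edge $2\beta$ to $1+\beta^2$.

**Theorem 1.2.** *Fix $0<\beta<1$. For every $\eta>0$ there are $C<\infty$ and $\delta>0$ such that, for all large $n$,*
$$
\mathbb P\{\lambda_{\max}(J)\le1+\beta^2-\eta,\ t_{\rm rel}>C\}\le e^{-n(\Lambda(\beta)+\delta)} .\tag{1.1}
$$
*If $C_n\to\infty$ and $\log C_n=o(n)$, then $\lambda_{\max}(J)\to1+\beta^2$ in probability conditionally on $\{t_{\rm rel}>C_n\}$.*

**Corollary 1.3.** *For every $0<\beta<1$ there are $0<p_0<p_1<\infty$ such that $\mathbb E\,t_{\rm rel}^{\,p}$ is bounded in $n$ for $0<p\le p_0$ and is exponentially large for $p\ge p_1$.*

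We do not determine the critical moment, or the exact rate at the threshold $e^{cn}$ for a fixed $c>0$.

### 1.1 Earlier work and borrowed methods

Eldan, Koehler, and Zeitouni [EKZ] obtained a constant gap for $\beta<1/4$, and Wang [W] reached $\beta<1/2$, both through deterministic spectral criteria. Boban, Li, and Oveis Gharan [BLO] passed slightly beyond $1/2$. Theorem 1.1 of [O] covers every $\beta<1$ but states no rate. Its proof discards the event $\max|J_{ik}|>n^{-1/4}$, whose probability is only stretched-exponentially small. Du, Huang, Mohanty, and Rajaraman [DHMR] proved a weak Poincaré inequality and a covariance bound for every $\beta<1$, with failure probability $n^{-a}$ for any fixed $a$.

The level $1+\beta^2$ is suggested by the approximation $\operatorname{Cov}_{\mu_0}(x)\approx((1+\beta^2)I-J)^{-1}$ of Brennecke, Schertzer, Xu, and Yau [BSXY]. That result concerns typical disorder and linear observables. Monthus and Garel [MG] and Billoire [Bi] studied disorder tails of the relaxation time numerically at low temperature, and discussed rare ferromagnetic samples as a possible cause. Boursier [Bo] and Pei [P] study Thouless–Anderson–Palmer (TAP) states at upper deviations of the free energy. We know of no earlier determination of the failure rate of the gap at any $\beta>0$.

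Our upper bound builds on [O]. It uses the main theorem, the matrix and local-volume estimates, and several pointwise identities established inside the proofs. Each is stated where it is needed. Our first-moment count of TAP solutions is of Bray–Moore type [BM], and our change of variables adds a dilation to the one in [O, Lemma 4.1]. The comparison of relaxation times uses exponential weights in the manner of Agmon [A], and a drift coupling as in Lehec [L]. The lower bound does not use [O]. It relies on rank-one tilting, as in Guionnet and Husson [GH], and a spherical-integral bound of the kind computed by Guionnet and Maïda [GM].

### 1.2 Notation and basic identities

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle y\rangle=n^{-1}\sum_iy_i$. Functions and products of vectors act coordinatewise. We abbreviate $\Lambda=\Lambda(\beta)$.

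Let $x^i$ be $x$ with spin $i$ flipped. Put $d_if=(f(x)-f(x^i))/(2x_i)$ and $v_i=\operatorname{sech}^2(h+Jx)_i$. Then
$$
\mathcal D_h(f)=E_h\sum_iv_i(d_if)^2=\sum_{\{x,y\}}\kappa(x,y)(f(x)-f(y))^2,\qquad
\kappa(x,y)=\frac{\mu_h(x)\mu_h(y)}{\mu_h(x)+\mu_h(y)},\tag{1.2}
$$
where the second sum runs over edges of the cube. The conductance $\kappa$ is at most either endpoint weight. It is increasing and homogeneous of degree one in the two weights. Testing $f=x_1$ shows that $t_{\rm rel}\ge1$.

Throughout, $W=J+D$, where $D$ is an independent diagonal matrix with i.i.d. $N(0,2j/n)$ entries. Thus $W$ is a GOE matrix, $\|D\|\to0$, and $\|D\|_F^2\to2j$ in probability.

We use Gaussian isoperimetry in the following form. Let $\pi$ be a standard Gaussian law conditioned on a convex set of positive measure. If $\pi(A)\ge1/2$ and $A^{+s}$ is the closed $s$-neighborhood of $A$, then
$$
1-\pi(A^{+s})\le e^{-s^2/2}(1-\pi(A)).\tag{1.3}
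$$
Indeed, $\pi$ satisfies the Gaussian isoperimetric inequality [BL, C], and the normal tail obeys $\bar\Phi(u+s)\le e^{-s^2/2}\bar\Phi(u)$ for $u,s\ge0$.

### 1.3 The mechanism

The proof in [O] controls posterior measures along a long path of Gaussian observations. We estimate the failure probability only at small fields, where a scalar inequality gives the exact exponent.

Small-field control has a deterministic consequence: if $J$ has it, a bounded relaxation time at any nearby matrix forces a bounded relaxation time at $J$. By isoperimetry, each use of this implication adds a fixed amount to the exponent of the failure probability. After finitely many steps, the only remaining obstruction is the failure of small-field control itself.

### 1.4 Three inputs

Call $J$ **$(K,\rho)$-regular** if, for every $\|h\|\le\rho\sqrt n$ and every $f$ with $E_hf^2=1$,
$$
\|\operatorname{Cov}_{\mu_h}(x)\|\le K,\qquad \|E_h[f^2x]-E_hx\|^2\le K(1+\mathcal D_h(f)).\tag{1.4}
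$$

**Proposition A (Comparison).** *For all $K,\rho>0$ there is $r>0$, independent of $n$, with the following property. If $J$ is $(K,\rho)$-regular, and $J'$ is symmetric with zero diagonal and $\|J'-J\|_F\le r$, then*
$$t_{\rm rel}(J)\le25\,t_{\rm rel}(J')^2.$$

**Proposition B (Regularity).** *For every $\eta\in(0,1)$ there are $K,\rho,\delta>0$ such that, for all large $n$,*
$$
\mathbb P\{\lambda_{\max}(J)\le1+j-\eta,\ J\text{ is not }(K,\rho)\text{-regular}\}\le e^{-n(\Lambda+\delta)}.
$$

For the examples, let $u\sim N(0,I/n)$ be independent of $J$. Let $J^\theta$ be $J+\theta uu^T$ with its diagonal removed.

**Proposition C (Slow samples).** *Fix $\theta>\beta$.*

*(i) If $\mathbb P\{J^\theta\in\mathcal A_n\}\to1$, then $\mathbb P\{J\in\mathcal A_n\}\ge e^{-n\Lambda(\beta/\theta)-o(n)}$.*

*(ii) If $\theta>1$, there is $c>0$ such that $\mathbb P\{t_{\rm rel}(J^\theta)\ge e^{cn}\}\to1$.*

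*(iii) If $\theta<1$ and $C<1/(1-\theta)$, then $\mathbb P\{t_{\rm rel}(J^\theta)>C\}\to1$.*

### 1.5 Organization

Section 2 deduces the main results from these inputs, and Section 3 proves Proposition A. Sections 4 and 5 supply the deterministic and scalar estimates for Proposition B, which is proved in Section 6. Section 7 analyzes the examples.

## 2 From the three inputs to the exact rate

### 2.1 Raising the exponent

We first prove (1.1). We may assume $\eta<(1-\beta)^2$. The convex set $\mathcal C=\{\lambda_{\max}(J)\le1+j-\eta\}$ then has probability tending to one. Take $K,\rho,\delta$ from Proposition B and $r$ from Proposition A.

By [O, Theorem 1.1], there is $M_0\ge1$ with $\mathbb P\{t_{\rm rel}\le M_0\}\to1$. Define
$$
M_{k+1}=25M_k^2,\qquad \pi_k=\mathbb P\{t_{\rm rel}>M_k\mid\mathcal C\}.
$$
For large $n$, all $\pi_k$ are at most $1/2$. A regular matrix within Frobenius distance $r$ of $\{t_{\rm rel}\le M_k\}$ has relaxation time at most $M_{k+1}$. In standard Gaussian coordinates that distance is $r\sqrt{n/(2j)}$. Hence (1.3) and Proposition B give
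$$
\pi_{k+1}\le e^{-nr^2/(4j)}\pi_k+2e^{-n(\Lambda+\delta)}.
$$
Fix an integer $N$ with $Nr^2/(4j)\ge\Lambda+\delta$. Then $\pi_N\le5e^{-n(\Lambda+\delta)}$ for large $n$. This proves (1.1) with $C=M_N$ and with $\delta/2$ in place of $\delta$.

### 2.2 Completing the proofs

The GOE large deviation principle [BDG, Theorem 6.2] gives, for $z>2\beta$,
$$
\frac1n\log\mathbb P\{\lambda_{\max}(W)\ge z\}\to-\ell(z),\qquad \ell(z)=\frac12\int_2^{z/\beta}\sqrt{t^2-4}\,dt .
$$
The substitution $t=s+1/s$ shows that $\ell(1+j)=\Lambda$. By independence,
$$
\mathbb P\{\lambda_{\max}(J)\ge z\}\,\mathbb P\{\|D\|\le\epsilon\}\le\mathbb P\{\lambda_{\max}(W)\ge z-\epsilon\}
$$
for every $\epsilon>0$. Therefore
$$
\mathbb P\{\lambda_{\max}(J)\ge z\}\le e^{-n\ell(z)+o(n)}.\tag{2.1}
$$

The upper bound in Theorem 1.1(i) follows from (1.1) and (2.1) with $\eta$ small. The lower bound follows from Proposition C(i),(ii) with $\theta>1$ close to one. For Theorem 1.1(ii), choose $\theta\in(\beta,1)$ with $1/(1-\theta)>C$, and use Proposition C(i),(iii) and $\Lambda(\beta/\theta)<\Lambda(\beta)$.

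By (1.1) and (2.1), the event $\{t_{\rm rel}>C_n,\ |\lambda_{\max}(J)-1-j|\ge\eta\}$ has exponential rate strictly larger than $\Lambda$. Dividing by $\mathbb P\{t_{\rm rel}>C_n\}$ finishes Theorem 1.2.

For Corollary 1.3, comparison of (1.2) with the uniform law gives $t_{\rm rel}\le e^{n\|J\|}$. Gaussian concentration gives $\mathbb Ee^{2pn\|J\|}\le e^{n(6p+4p^2)}$ for large $n$. Take $\varepsilon=\Lambda/2$ in Theorem 1.1(i). By Cauchy–Schwarz for the upper bound,
$$
e^{n(pc-3\Lambda/2)}\le\mathbb E\,t_{\rm rel}^{\,p}\le C^p+e^{n(3p+2p^2-\Lambda/4)} .
$$
Both assertions follow. ∎

## 3 Comparing relaxation times

In this section $J$ is a fixed $(K,\rho)$-regular matrix, $E=E_0$, and $\mathcal D=\mathcal D_0$.

### 3.1 From linear to quadratic observables

**Lemma 3.1.** *There is $K_1=K_1(K,\rho)\ge\max(K,1)$ such that, whenever $Ef^2=1$,*
$$
\|E[f^2xx^T]-E[xx^T]\|_F\le K_1(1+\mathcal D(f)).
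$$

*Proof.* Put
$$N(h)=E_hf^2,\qquad \bar m(h)=E_hx,\qquad a(h)=E_h[f^2x]/N(h)-\bar m(h).$$
With one Brownian motion $B$ and zero initial conditions, solve
$$
dY=\bar m(Y)\,dt+dB,\qquad dY'=(\bar m+a)(Y')\,dt+dB .
$$
Both drifts are globally Lipschitz and bounded in norm by $\sqrt n$. By the observation representation of stochastic localization [EM], $Y$ has the law of $(tX+B_t)_{t\ge0}$ with $X\sim\mu_0$ independent of $B$. The same holds for $Y'$ with $X\sim f^2\mu_0$. In particular, the law of $Y'_t$ has density $N$ with respect to that of $Y_t$.

Conditioning on an observation reduces expected conditional variances, so $\mathbb E\mathcal D_{Y_t}(f)\le\mathcal D(f)$. Thus (1.4) yields
$$
\mathbb E\big[\|a(Y_t')\|^2;\ \|Y'_t\|\le\rho\sqrt n\big]\le K\,\mathbb E[N(Y_t)+\mathcal D_{Y_t}(f)]\le K(1+\mathcal D(f)).
$$

Choose $T>0$ with $T+2\sqrt T\le\rho$. By Doob's inequality for $\|B_t\|^2-nt$, each process leaves the ball of radius $\rho\sqrt n$ before time $T$ with probability at most $1/n$. Inside the ball, $\bar m$ is $K$-Lipschitz, since its derivative is the covariance. Also $\|Y_T'-Y_T\|\le2T\sqrt n$ always. Gronwall's inequality now gives
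$$
\mathbb E\|Y'_T-Y_T\|^2\le e^{2KT}T^2K(1+\mathcal D(f))+8T^2 .\tag{3.1}
$$

Let $M$ be symmetric with $\|M\|_F=1$, and put $Z=Y_T'-Y_T$. Then
$$
T^2E[(f^2-1)x^TMx]=\mathbb E[Y_T'^TMY_T'-Y_T^TMY_T]=\mathbb E[2Z^TMY_T+Z^TMZ].
$$
Since $Ex=0$, we have $\mathbb E\|MY_T\|^2\le T^2K+T$. Apply Cauchy–Schwarz and (3.1), and take the supremum over $M$. ∎

### 3.2 Proof of Proposition A

Take $r=1/(48K_1)$. Set $\Delta=J'-J$ and $Q(x)=\frac12(x^T\Delta x-E[x^T\Delta x])$, so that the Gibbs law of $J'$ is proportional to $e^Q\mu_0$. Write $\|g\|_*^2=Eg^2+\mathcal D(g)$. We have $E\|\Delta x\|^2\le Kr^2$ and $\|\Delta^2\|_F\le r^2$. Lemma 3.1 therefore gives, for every $g$,
$$
|E[g^2Q]|\le\tfrac1{96}\|g\|_*^2,\qquad E[g^2\|\Delta x\|^2]\le2K_1r^2\|g\|_*^2\le\tfrac1{1152}\|g\|_*^2.\tag{3.2}
$$

**A majorant with bounded jumps.** One flip can change $Q$ by order $\sqrt n$. We therefore use
$$
\Psi(x)=\max_y\{Q(y)-\tfrac12d_H(x,y)\},
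$$
where $d_H$ is Hamming distance. Then $\Psi\ge Q$, and $\Psi$ changes by at most $1/2$ along an edge.

Let $y$ be a maximizer and put $k=d_H(x,y)$. Since $\|y-x\|=2\sqrt k$ and $r\le1/8$,
$$
0\le\Psi(x)-Q(x)\le2\sqrt k\,\|\Delta x\|-k/4\le4\|\Delta x\|^2 .
$$
In particular $\sqrt k\le8\|\Delta x\|$, so $\|\Delta y\|\le\|\Delta x\|+2r\sqrt k\le3\|\Delta x\|$. Using $y^i$ as a competitor at $x^i$ gives $\Psi(x)-\Psi(x^i)\le2|(\Delta y)_i|$. Hence
$$
\Gamma(x):=\sum_i(\Psi(x)-\Psi(x^i))_+^2\le36\|\Delta x\|^2 .
$$
By (3.2),
$$
E[g^2\Gamma]\le\tfrac1{32}\|g\|_*^2,\qquad E[g^2\Psi]\le\tfrac1{72}\|g\|_*^2 .\tag{3.3}
$$

**A weighted bound for the slowest eigenfunction.** Let $\lambda=1/t_{\rm rel}(J)\le1$. Let $f$ be a corresponding eigenfunction, with $Ef=0$ and $Ef^2=1$. For $s\in[0,1]$ put $g_s=fe^{s\Psi}$.

Orient each edge $(x,y)$ so that $\omega=\Psi(x)-\Psi(y)\in[0,1/2]$. Testing the eigenvalue equation against $fe^{2s\Psi}$ gives
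$$
\mathcal D(g_s)=\lambda Eg_s^2+\sum_{(x,y)}\kappa(x,y)\,g_s(x)g_s(y)\,4\sinh^2(s\omega/2).
$$
Use $4\sinh^2(s\omega/2)\le2\omega^2$, the inequality $ab\le2a^2+(a-b)^2/4$, and $\kappa(x,y)\le\mu_0(x)$. These give
$$
\mathcal D(g_s)\le Eg_s^2+4E[g_s^2\Gamma]+\tfrac18\mathcal D(g_s).
$$
The first bound in (3.3) now implies $\mathcal D(g_s)\le\frac32Eg_s^2$. The second gives $\frac d{ds}\log Eg_s^2\le5/72$, so $Eg_1^2\le2$.

On each oriented edge,
$$e^{\Psi(y)}|f(x)-f(y)|\le|g_1(x)-g_1(y)|+\omega|g_1(x)|.$$
Consequently
$$
\sum_{(x,y)}\kappa(x,y)e^{2\Psi(y)}(f(x)-f(y))^2\le2\mathcal D(g_1)+2E[g_1^2\Gamma]\le8 .\tag{3.4}
$$

**Testing the perturbed measure.** By homogeneity, we may compute the Rayleigh quotient of $f$ for $J'$ with the unnormalized weights $e^Q\mu_0$. Their conductances are at most $e^{1/2+\Psi(y)}\kappa(x,y)$. By Cauchy–Schwarz and (3.4), the numerator is at most $\sqrt{8e\lambda}$.

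The denominator is $\inf_aE[e^Q(f-a)^2]$. Each $g=f-a$ satisfies $\mathcal D(g)\le1\le Eg^2$. Jensen's inequality and (3.2) give
$$
E[g^2e^Q]\ge Eg^2\cdot\exp\{E[g^2Q]/Eg^2\}\ge e^{-1/48}.
$$
Thus $1/t_{\rm rel}(J')\le e^{1/48}\sqrt{8e\lambda}\le5\sqrt\lambda$. ∎

## 4 Reweighted means at a stable field

Proposition 7.3 of [O] bounds the mean of $f^2\mu_h$ up to an error $C\delta\sqrt n$. Definition (1.4) requires a dimension-free error with square-root dependence on $\mathcal D_h(f)$. We derive this from the pointwise identities of [O].

### 4.1 Stability and word bounds

For $y\in\mathbb R^n$ write $m=\tanh y$, $q=\langle m^2\rangle$, and $b=1-q$. The TAP map of a symmetric matrix $M$ is
$$
F_M(y)=y+(jbI-M)m .
$$
Fix $a_+>1$ with $ja_+^2<1$, and fix $c_0,\rho_0>0$. Below, $A$ ranges over diagonal matrices with $0\preceq A\preceq a_+I$. Call $h$ **stable** for $J$ if
$$
\|F_J(y)-h\|\le\rho_0\sqrt n\ \Longrightarrow\ I+A^{1/2}\Big(jbI-J-\frac{2j}nmm^T\Big)A^{1/2}\succeq c_0I\quad\text{for all }A.\tag{4.1}
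$$
This implies the stability hypothesis used in [O, Sections 6–7].

A **word** $\mathsf Q(M)$ is a product of copies of $M$, diagonal matrices of norm at most one, and at most one factor $(I-AM+jn^{-1}(\operatorname{Tr}A)A)^{-1}$. A word containing this inverse is **$c_1$-allowed** if
$$
I+jn^{-1}(\operatorname{Tr}A)A-A^{1/2}MA^{1/2}\succeq c_1I.
$$
All other words are allowed. In [O, Section 3.1], each word is assigned a diagonal matrix $\mathcal P(\mathsf Q)$ that does not depend on $M$. We say that $M$ satisfies the **word bounds** $(L,c_1,C_1)$ if every $c_1$-allowed word with at most $L$ factors obeys
$$
\|\mathsf Q\|+\Big(\sum_{i\ne k}\mathsf Q_{ik}^4\Big)^{1/4}+\|\operatorname{diag}(\mathsf Q-\mathcal P(\mathsf Q))\|_2\le C_1 .\tag{4.2}
$$
By linearity in each diagonal factor, these bounds cover factors of any fixed norm.

**Proposition 4.1.** *Given $\beta,K_0,a_+,c_0,\rho_0$, there are $L<\infty$ and $c_1>0$ with the following property. For every $C_1$ there is $K$ such that, for all large $n$, (1.4) holds at every stable field of every symmetric zero-diagonal $J$ that has $\|J\|\le K_0$ and satisfies the word bounds $(L,c_1,C_1)$.*

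### 4.2 Facts taken from [O]

Sections 6–7 of [O] are deterministic under these hypotheses. Their depth, word length, and inverse margin are determined by the stability constants and $K_0$, and these choices define $L$ and $c_1$. The constants $C$ below may also depend on $C_1$.

Let $t_*=\tanh y_*$, where $y_*$ is the unique solution of $F_J(y)=h$ [O, Lemma 5.7]. Define functions of the spin configuration by $m^0=x$, $m^1=\tanh(h+Jx)$, and
$$
m^{l+1}=\tanh\big(h+Jm^l-j\langle1-(m^l)^2\rangle m^{l-1}\big),\qquad R_l=m^{l-1}-m^l,\qquad S_l=\frac{R_l\cdot m^l}{\sqrt n}.
$$
A **multiplier** is a scalar function with $|\vartheta|+\|d\vartheta\|\le C$ pointwise, where $d\vartheta=(d_i\vartheta)_i$.

Definition 6.2 of [O] specifies vector-valued functions that are *admissible from level $l$*. Constant unit vectors and $m^l/\sqrt n$ are examples. For each $k\ge2$ there is also a *local* version. Its bounds hold on a fixed flip-neighborhood of a set $\Omega_k$ where $R_k/\sqrt n$ and $R_{k-1}/\sqrt n$ are small. Only the following properties are needed.

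1. [O, Lemma 6.4.] Every admissible $U$ satisfies
$$\|U\|+\sum_i|d_iU_i|\le C.\tag{4.3}$$

2. [O, (6.21), (6.33), (6.34).] If $U$ is admissible from level $l\ge2$, then $R_l\cdot U$ is, pointwise, a sum of boundedly many terms $\vartheta\,R_{l'}\cdot U'$. Here $1\le l'<l$, $U'$ is admissible from level $l'$, and $\vartheta$ is a multiplier. Facts 1 and 2 also hold locally, for $l\le k$.

3. [O, Lemma 7.1 and its proof.] There are a depth $k_0$, a constant $\epsilon_0>0$, and multipliers $\chi_2,\dots,\chi_{k_0}$ with values in $[0,1]$, where $\chi_k$ is supported on $\Omega_k$. The product $\prod_k(1-\chi_k)$ vanishes unless $\max_{l\le k_0}|S_l|>\epsilon_0\sqrt n$. Moreover, $\|dS_l\|\le C$ for $l\le k_0$.

4. [O, (6.13), (7.3), (7.4), and the proof of Lemma 6.6.] For $2\le k\le k_0$ there is a function $L_k$ with $\|dL_k\|\le C$ and the following property. Let $Z$ be either $L_k$ or $e\cdot(m^k-t_*)$ for a unit vector $e$. On $\Omega_k$, $Z$ differs by at most $|L_k|/2$ from a sum of boundedly many terms $\vartheta\,R_l\cdot U$. Here $l\in\{k-1,k\}$, $U$ is locally admissible from level $l$, and $\vartheta$ is a local multiplier. All constants are uniform in $e$.

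5. [O, Proposition 7.2.] For every $G$, $\ \|\operatorname{Cov}_{\mu_h}(G,x)\|^2\le C(\operatorname{Var}_{\mu_h}G+\mathcal D_h(G))$.

### 4.3 Proof of Proposition 4.1

For $G=e\cdot x$, Fact 5 gives $(\operatorname{Var}G)^2\le C(\operatorname{Var}G+1)$. This bounds the covariance.

Call a function a **divergence** if it equals $R_1\cdot U$ for some $U$ satisfying (4.3) everywhere. Bounded sums of divergences are divergences. So are their products with multipliers, because $d_i(\vartheta U_i)=\vartheta(x^i)d_iU_i+U_i(x)d_i\vartheta$.

Iterating Fact 2 down to level one shows that $R_l\cdot U$ is a divergence whenever $U$ is admissible from level $l$. In the local case the same is true after multiplication by $\chi_k$, since only configurations within one flip of $\Omega_k$ then contribute to (4.3).

Fix $f$ with $E_hf^2=1$, and put $H=(1+\mathcal D_h(f))^{1/2}$. We claim that every divergence $\Phi=R_1\cdot U$ satisfies
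$$
|E_h[f^2\Phi]|\le CH .\tag{4.4}
$$
Given the other spins, $x_i$ has mean $m_i^1$ and variance $v_i$. Hence
$$
E_h[f^2\Phi]=E_h\sum_iv_id_i(f^2U_i)=E_h\sum_iv_i\Big[f^2d_iU_i+U_i(x^i)\big(f(x)+f(x^i)\big)d_if\Big].
$$
The first term is bounded by (4.3). For the second, (4.3) gives $\sum_iU_i(x^i)^2\le C$. Also $\mu_h(x^i)v_i\le4\mu_h(x)$, so the change of variables $x\mapsto x^i$ gives
$$
E_h\sum_iv_i\,U_i(x^i)^2f(x^i)^2\le4E_h[f^2\|U\|^2]\le C .
$$
By Cauchy–Schwarz, the second term is at most $C\mathcal D_h(f)^{1/2}$ in absolute value. This proves (4.4).

Both $\tanh S_l$ and $\tanh L_k$ are multipliers. The divergence $S_l\tanh S_l$ is at least $|S_l|-1$. Multiply the sum in Fact 4 for $Z=L_k$ by $\chi_k\tanh L_k$. The result is a divergence that is at least $(\chi_k|L_k|-1)/2$. Thus
$$
E_h[f^2|S_l|]\le CH,\qquad E_h[f^2\chi_k|L_k|]\le CH .\tag{4.5}
$$

Put $\hat\chi_k=\chi_k\prod_{2\le l<k}(1-\chi_l)$. For a unit vector $e$,
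$$
e\cdot(x-t_*)=\sum_k\hat\chi_k\Big[\sum_{l\le k}R_l\cdot e+e\cdot(m^k-t_*)\Big]+e\cdot(x-t_*)\prod_k(1-\chi_k).
$$
By Facts 3 and 4, the right side differs from a divergence by at most
$$\frac12\sum_k\chi_k|L_k|+\frac2{\epsilon_0}\sum_{l\le k_0}|S_l|.$$
Equations (4.4) and (4.5) give $\|E_h[f^2x]-t_*\|\le CH$. Subtracting the case $f=1$ proves (1.4). ∎

## 5 The cost of a nonzero TAP solution

### 5.1 A scalar inequality

Define
$$
\psi(B)=\frac{1-B^2}4+\frac B2\log B .
$$
Then $\psi(j)=j\Lambda$, and $\psi'(B)=\frac12(1-B+\log B)<0$ on $(0,1)$.

**Lemma 5.1.** *Let $0<B<1$, $c\ge0$, and $0\le p\le1-B$. There are $\alpha\in(0,1]$ and $w>0$ such that*
$$
\Theta:=\frac{(1+c)^2-(w+\alpha c)^2}2+p\log\alpha+B\log w-\frac{(1+c-B)^2}4\ \ge\ \psi(B).
$$

*Proof.* For $c\le1-B$, take $\alpha=1$ and let $w>0$ solve $w(w+c)=B$. As $c$ increases from $0$ to $1-B$, $w$ decreases from $\sqrt B$ to $B$. At $c=0$ we have $\Theta=\psi(B)$. Since $\partial_w\Theta=0$ along this curve,
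$$
\frac{d\Theta}{dc}=\frac{1+B-2w-c}2=\frac{(1-w)(w-B)}{2w}\ge0 .
$$

For $c\ge1-B$, take $w=B$ and $\alpha=(1-B)/c$. Replacing $p$ by $1-B$ can only decrease $\Theta$. The resulting function of $c$ agrees with the previous one at $c=1-B$, and its derivative is
$$
\frac{1+c+B}2-\frac{1-B}c\ge0 .\qquad∎
$$

### 5.2 The expected volume of approximate solutions

For $q_1\in(0,1)$, $R<\infty$, and $\sigma>0$, let $\mathcal E=\{y:q(y)\ge q_1,\ \|y\|\le R\sqrt n\}$. Following [O, Section 5.1], set
$$
\mathcal I_\sigma(M)=(2\pi\sigma^2)^{-n/2}\int_{\mathcal E}\exp\Big\{-\frac{\|F_M(y)\|^2}{2\sigma^2}+\frac{njb(y)^2}2\Big\}dy .
$$

**Lemma 5.2.** *For every $\epsilon>0$, every sufficiently small fixed $\sigma>0$, and all large $n$,*
$$
\mathbb E\,\mathcal I_\sigma(W)\le\exp\{-n(\psi(j(1-q_1))/j-\epsilon)\}.
$$

*Proof.* For $y\in\mathcal E$, put $B=jb$ and define $c$ and $\zeta$ by $\langle ym\rangle=(1+c)q$ and $\zeta=\langle y^2\rangle$. At least half the coordinates of $y$ are bounded by $\sqrt2R$ in absolute value, so $q\le q_2$ for some $q_2=q_2(R)<1$. Therefore $\xi=(q,c,\zeta)$ lies in the compact set
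$$
\mathcal K=\{q_1\le q\le q_2,\ c\ge0,\ (1+c)^2q\le\zeta\le R^2\}.
$$

The vector $Wm$ is centered Gaussian with covariance $jqI+jmm^T/n$. Put $s=jq+\sigma^2$ and $z=y+Bm$. Gaussian convolution shows that the expected integrand, including the prefactor, is
$$
(2\pi s)^{-n/2}\sqrt{\frac s{s+jq}}\ \exp\Big\{n\Big[-\frac{\langle z^2\rangle}{2s}+\frac{j\langle zm\rangle^2}{2s(s+jq)}+\frac{B^2}{2j}\Big]\Big\}.
$$
Here $\langle z^2\rangle=\zeta+2B(1+c)q+B^2q$ and $\langle zm\rangle=(1+c+B)q$. For small $\sigma$, this expression is therefore at most $e^{n(G(\xi)+\epsilon/3)}$ throughout $\mathcal E$, where
$$
G(\xi)=-\frac12\log(2\pi jq)-\frac\zeta{2jq}+\frac{(1+c-B)^2}{4j}.
$$

We compare $e^{nG}$ with probability densities. For $\alpha,w>0$, the map $T(t)=\alpha t+(w-\alpha)\tanh t$ is an increasing bijection of $\mathbb R$, and
$$
T'(y_i)=\alpha m_i^2+w(1-m_i^2)\ge\alpha^{m_i^2}w^{1-m_i^2}.
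$$
If $\varphi_\nu$ is the $N(0,\nu)$ density, then $\prod_i\varphi_\nu(T(y_i))T'(y_i)$ integrates to one. Write $y=(1+c)m+y_\perp$, with $y_\perp$ orthogonal to $m$. Then $T(y)=(w+\alpha c)m+\alpha y_\perp$. This density is thus at least $e^{nP(\xi)}$, where
$$
P(\xi)=-\frac12\log(2\pi\nu)-\frac{q(w+\alpha c)^2+\alpha^2(\zeta-(1+c)^2q)}{2\nu}+q\log\alpha+(1-q)\log w .
$$

At a given point of $\mathcal K$, choose $\nu=jq$, and choose $\alpha,w$ by Lemma 5.1 with $p=jq\le1-B$. At that point,
$$
j(P-G)=\Theta+\frac{(1-\alpha^2)(\zeta-(1+c)^2q)}{2q}\ge\psi(B)\ge\psi(j(1-q_1)).
$$
With $\alpha,w,\nu$ held fixed, $P-G\ge\psi(j(1-q_1))/j-\epsilon/3$ on a neighborhood of the point. Finitely many such neighborhoods, chosen independently of $n$, cover $\mathcal K$. Integrating the corresponding densities proves the lemma. ∎

## 6 Regularity outside the exceptional event

We need three more results from [O].

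**Determinants** [O, Lemma 3.5 and (3.30)]. For every $\epsilon_1>0$ there is $\gamma>0$ such that, with probability tending to one, $M=W$ satisfies
$$
\tfrac1n\log\det\big(F_M'(y)^TF_M'(y)+\gamma I\big)\le jb(y)^2+\epsilon_1\quad\text{for all }y .\tag{6.1}
$$
The left side is $(n\gamma)^{-1/2}$-Lipschitz in $M$ for the Frobenius norm.

**Local volume** [O, Lemma 5.6]. Fix $K_0,r_0,\epsilon>0$. Choose $\epsilon_1$ small, then any $\gamma>0$, then $\sigma$ small, and then $\rho_1$ small. For large $n$, suppose that $\|M\|\le K_0$, that (6.1) holds, and that $\|F_M(y)\|\le\rho_1\sqrt n$. If $\mathcal E$ contains the ball of radius $r_0\sqrt n$ about $y$, then $\mathcal I_\sigma(M)\ge e^{-\epsilon n}$.

**Truncated words** [O, (3.10), (3.11), (3.14), (3.22)]. Given $L,c_1,K_0$, every word with at most $L$ factors has a truncation $\hat{\mathsf Q}(M)$, defined for all symmetric $M$. It equals $\mathsf Q(M)$ when $\|M\|\le K_0$ and the word is $c_1$-allowed. The truncations are uniformly bounded in operator norm and uniformly Lipschitz from Frobenius norm to Frobenius norm. With probability tending to one, all $\hat{\mathsf Q}(W)$ satisfy (4.2) simultaneously, with a fixed constant.

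*Proof of Proposition B.* **Constants.** Put $q_0=\eta/6$. Choose $a_+>1$ with $ja_+^2<1$ and $c_0:=1-(1-\eta/2)a_+>0$. Set
$$
\delta=\tfrac15\min\{1,\ \psi(j(1-q_0/2))/j-\Lambda\}>0,\qquad R_0=2\sqrt{j(\Lambda+1)},\qquad K_0=R_0+3 .
$$
Define $\mathcal E$ with $q_1=q_0/2$ and $R=K_0+3$. Take $\epsilon_1$ from the local-volume statement with $r_0=q_0/4$ and $\epsilon=\delta$. Take $\gamma$ from the determinant statement with tolerance $\epsilon_1/2$. Choose $\sigma$ small enough for both local volume and Lemma 5.2 with $\epsilon=\delta$, and then choose $\rho_1\le1$. Finally put $\rho_0=\rho_1/4$ and take $L,c_1$ from Proposition 4.1.

**Matrix estimates.** Let $\mathcal G$ be the set of symmetric matrices of norm at most $2$ that satisfy the truncated word bounds and satisfy (6.1) with $\epsilon_1/2$. Then $\mathbb P\{W\in\mathcal G\}\to1$. Let $\mathcal G^+$ be its Frobenius neighborhood of radius $R_0$. By (1.3),
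$$
\mathbb P\{W\notin\mathcal G^+\}\le e^{-nR_0^2/(4j)}=e^{-n(\Lambda+1)} .
$$
By the Lipschitz bound, every matrix in $\mathcal G^+$ satisfies (6.1) for large $n$.

**Excluding nonzero solutions.** Call $W$ *tame* if $W\in\mathcal G^+$ and every $y$ with $\|F_W(y)\|\le\rho_1\sqrt n$ has $q(y)<q_0$.

Suppose that $W\in\mathcal G^+$ is not tame, with witness $y$. Then $\|y\|\le(K_0+2)\sqrt n$. Since $q$ is $2n^{-1/2}$-Lipschitz, $\mathcal E$ contains the ball of radius $r_0\sqrt n$ about $y$. Hence $\mathcal I_\sigma(W)\ge e^{-\delta n}$. Markov's inequality and Lemma 5.2 give
$$
\mathbb P\{W\text{ is not tame}\}\le e^{-n(\Lambda+1)}+e^{-n(\Lambda+3\delta)} .\tag{6.2}
$$

**Returning to $J$.** Suppose that $W=J+D$ is tame, that $\|D\|\le\rho_1/2$ and $\|D\|_F\le2$, and that $\lambda_{\max}(J)\le1+j-\eta$. Then $\|J\|\le K_0$, and $J$ is within Frobenius distance $R_0+2$ of $\mathcal G$. Each seminorm in (4.2) is dominated by the Frobenius norm. The Lipschitz property of the truncations therefore gives the word bounds for $J$, with a fixed $C_1$.

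If $\|h\|\le\rho_0\sqrt n$ and $\|F_J(y)-h\|\le\rho_0\sqrt n$, then $\|F_W(y)\|\le\rho_1\sqrt n$, so $q<q_0$. It follows that
$$
jbI-J-\frac{2j}nmm^T\succeq(-1+\eta-3jq)I\succeq-(1-\eta/2)I .
$$
Thus (4.1) holds for every such $h$. By Proposition 4.1, $J$ is $(K,\rho_0)$-regular.

The conditions on $D$ are independent of $J$ and have probability at least $1/2$ for large $n$. The probability in Proposition B is therefore at most twice the right side of (6.2). ∎

## 7 Slow samples from a rank-one deformation

We prove Proposition C. The event
$$\mathcal V=\{|\|u\|^2-1|\le n^{-1/4},\ \|u\|_\infty\le n^{-1/4}\}$$
has probability tending to one.

### 7.1 The cost of the deformation

Shifting the Gaussian entries gives $\mathbb P\{J^\theta\in\mathcal A,\ \mathcal V\}=\mathbb E[1_{\mathcal A}(J)\mathcal L(J)]$, where
$$
\mathcal L(M)=\mathbb E_u\Big[1_{\mathcal V}\exp\Big\{\frac{n\theta}{2j}u^TMu-\frac{n\theta^2}{4j}\Big(\|u\|^4-\sum_iu_i^4\Big)\Big\}\Big].
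$$
Fix $z$ and suppose that $\lambda_{\max}(M)<z$. Write $u^TMu=z\|u\|^2-u^T(zI-M)u$. On $\mathcal V$ we have $\|u\|^2=1+o(1)$ and $\sum_iu_i^4=o(1)$. Use these estimates in all terms except $u^T(zI-M)u$, including the density of $u$, and then integrate over all of $\mathbb R^n$. This gives
$$
\frac1n\log\mathcal L(M)\le-\frac12+\frac{\theta z}{2j}-\frac{\theta^2}{4j}-\frac1{2n}\log\det\Big(\frac\theta j(zI-M)\Big)+o(1).\tag{7.1}
$$

The matrix $J^\theta$ differs from $W+\theta uu^T$ by $o(1)$ in operator norm, in probability. Its spectral law converges to the semicircle law on $[-2\beta,2\beta]$, and its norm stays bounded. For $\theta>\beta$, its largest eigenvalue converges to $\theta+j/\theta$ [BGN].

Take $z=\theta'+j/\theta'$ with $\theta'>\theta$. The logarithmic potential of the semicircle law gives
$$
n^{-1}\log\det(zI-J^\theta)\to\log\theta'+\frac{j}{2\theta'^2}
$$
in probability. As $\theta'\downarrow\theta$, the resulting limit of the right side of (7.1) tends to
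$$
\frac{\theta^2}{4j}-\frac j{4\theta^2}-\log\frac\theta\beta=\Lambda(\beta/\theta).
$$
For each $\epsilon>0$, the set $\mathcal B_n=\{\mathcal L\le e^{n(\Lambda(\beta/\theta)+\epsilon)}\}$ therefore contains $J^\theta$ with probability tending to one. Applying the shift identity to $\mathcal A_n\cap\mathcal B_n$ proves part (i).

### 7.2 An exponential bottleneck for $\theta>1$

Let $\mu$ be the zero-field Gibbs law of $J$ and let $Z$ be its partition function. The Gibbs law $\mu^\theta$ of $J^\theta$ is proportional to $e^{\theta(u\cdot x)^2/2}\mu$.

Put $a=1/(1-j)$. Let $S$ be a sum of $n$ independent uniform signs, and let $G$ be standard normal. For $\tau>0$, Gaussian linearization and $\cosh t\le e^{t^2/2}$ give
$$
\frac{\mathbb E[Z^2\mu^{\otimes2}(e^{\tau x\cdot x'})]}{(\mathbb EZ)^2}\le\mathbb Ee^{jS^2/(2n)+\tau S}\le\mathbb Ee^{(\tau\sqrt n+\beta G)^2/2}=\sqrt a\,e^{a\tau^2n/2}.
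$$
For $\beta<1$, $n^{-1}\log(Z/\mathbb EZ)\to0$ in probability [ALR]. By Markov's inequality, for each fixed $\tau>0$ and with probability tending to one,
$$
\mu^{\otimes2}(e^{\tau x\cdot x'})\le\tfrac14e^{a\tau^2n}.\tag{7.2}
$$

Fix such a $J$. Put $g=\sqrt n\,u$ and $X(g)=\mu(e^{\sqrt\tau g\cdot x})$. Then
$$\mathbb E_gX=e^{\tau n/2},\qquad \mathbb E_gX^2=e^{\tau n}\mu^{\otimes2}(e^{\tau x\cdot x'}).$$
The Paley–Zygmund inequality gives $\mathbb P_g\{X\ge e^{\tau n/2}/2\}\ge e^{-a\tau^2n}$.

The function $\log X$ is $\sqrt{\tau n}$-Lipschitz in $g$. Gaussian concentration forces its median to be at least $\tau n/2-\log2-\sqrt{2a}\,\tau^{3/2}n$. Hence $\log X\ge n(\tau/2-2\sqrt a\,\tau^{3/2})$ with probability tending to one. Since $\theta(u\cdot x)^2/2\ge\sqrt\tau\,g\cdot x-\tau n/(2\theta)$, we obtain
$$
\frac1n\log\mu\big(e^{\theta(u\cdot x)^2/2}\big)\ge\frac\tau2\Big(1-\frac1\theta\Big)-2\sqrt a\,\tau^{3/2}=:2c .
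$$
For $\theta>1$, choose $\tau$ so small that $c>0$.

Almost surely $u\cdot x\ne0$ on the cube. By spin-flip symmetry, $f=\operatorname{sign}(u\cdot x)$ has variance one under $\mu^\theta$. It changes along an edge only if $|u\cdot x|\le2\|u\|_\infty$ at both endpoints. On $\mathcal V$, its Dirichlet form is therefore at most
$$
4n\,\mu^\theta\{|u\cdot x|\le2\}\le4n\,e^{2\theta}e^{-2cn}.
$$
This proves part (ii).

### 7.3 Large finite relaxation times for $\theta<1$

Since $\tau$ in (7.2) can be arbitrarily small, symmetry and Markov's inequality show that $x\cdot x'/n\to0$ in probability under $\mu^{\otimes2}$. For every real $t$,
$$
\mathbb E_u\big|\mu(e^{\mathrm it\,u\cdot x})-e^{-t^2/2}\big|^2=e^{-t^2}\big(\mu^{\otimes2}(e^{t^2x\cdot x'/n})-1\big)\to0
$$
in probability. Thus the law of $u\cdot x$ under $\mu$ converges weakly, in probability, to $N(0,1)$.

Fix $M>0$. Under $\mu^\theta$, the variable $u\cdot x$ is centered, and its variance is at least its second moment conditioned on $|u\cdot x|\le M$. That conditional moment converges to the corresponding one for $N(0,1/(1-\theta))$, which tends to $1/(1-\theta)$ as $M\to\infty$. The Dirichlet form of $u\cdot x$ is at most $\|u\|^2=1+o(1)$. This proves part (iii). ∎

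## References

[A] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[ALR] M. Aizenman, J. Lebowitz, D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* 112 (1987).

[BDG] G. Ben Arous, A. Dembo, A. Guionnet, Aging of spherical spin glasses, *Probab. Theory Related Fields* 120 (2001).

[BGN] F. Benaych-Georges, R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Adv. Math.* 227 (2011).

[Bi] A. Billoire, What makes slow samples slow in the Sherrington–Kirkpatrick model, arXiv:1011.3420.

[BL] D. Bakry, M. Ledoux, Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, *Invent. Math.* 123 (1996).

[BLO] M. Boban, A. Li, S. Oveis Gharan, Rank-1-perturbed trickledown theorems, arXiv:2609.13138.

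[BM] A. J. Bray, M. A. Moore, Metastable states in spin glasses, *J. Phys. C* 13 (1980).

[Bo] J. Boursier, Large deviations for the maximum of the generalized TAP free energy, arXiv:2607.29330.

[BSXY] C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, The two point function of the SK model without external field at high temperature, *Probab. Math. Phys.* 5 (2024).

[C] L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* 214 (2000).

[DHMR] H. Du, B. Huang, S. Mohanty, A. Rajaraman, Sampling from the Sherrington–Kirkpatrick model up to criticality, arXiv:2610.17717.

[EKZ] R. Eldan, F. Koehler, O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, *Probab. Theory Related Fields* 182 (2022).

[EM] A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* 68 (2022).

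[GH] A. Guionnet, J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, *Ann. Probab.* 48 (2020).

[GM] A. Guionnet, M. Maïda, A Fourier view on the R-transform and related asymptotics of spherical integrals, *J. Funct. Anal.* 222 (2005).

[L] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

[MG] C. Monthus, T. Garel, Eigenvalue method to compute the largest relaxation time of disordered systems, arXiv:0910.4833.

[O] OpenAI, A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase, preprint, September 2026, github.com/openai/math.

[P] Y. R. Pei, TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses, arXiv:2610.06490.

[W] S. Wang, Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$, arXiv:2608.22159.
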